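# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE M-ESTIMATE OF A DISPERSION MATRIX $\Gamma+\sigma^2I_p$ IN THE ELLIPTICAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the consistency and asymptotic normality of Bhandary's M-estimate of a dispersion matrix $\Gamma+\sigma^2I_p$, for elliptical samples with a scale matrix of this form and $\Gamma$ of known rank. Maronna's conditions are assumed, together with Bhandary's derivative condition for normality. A single projection replaces the Jacobian calculations and Huber's theorem, and uniqueness of the population solution is proved instead of assumed. Normality of the factor $B$ in $\Gamma=BB'$ follows when the non-zero eigenvalues of $\Gamma$ are distinct and the signs of the columns are fixed.

*Key words and phrases:* M-estimation, structured dispersion matrix, elliptical distribution, consistency, asymptotic normality.

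## 1. Introduction

When $q$ signals are observed in white noise by $p$ sensors, the dispersion matrix is $\Gamma+\sigma^2I_p$ with $\Gamma$ of rank $q$. To protect its estimation against outliers, Bhandary (1991) replaced the sample covariance matrix in the Gaussian likelihood equations by a weighted one. The main theorem of that paper (Theorem 5.1) states that the estimate is asymptotically normal in the elliptical model. A companion result (Theorem 6.1) states strong consistency.

We prove both results under the assumptions of Section 2. Two of the original hypotheses cannot hold as printed, and the remark in Section 5 explains how they are read and removed.

The argument rests on one observation. The likelihood equations say that a certain residual matrix has trace zero and lives on the estimated noise space. On that space the estimation error is, to first order, a multiple of the identity. So the projection that deletes the traceless part of the noise block kills the residual and keeps the error. Applied to the first-order expansion of the residual, it gives the theorem. No coordinates on the parameter space, Kronecker products or limit theorems for M-estimators are needed.

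## 2. Model and assumptions

Throughout, $1\le q<p$, and $x_1,x_2,\dots$ are i.i.d. in $R^p$ with distribution $P$ and empirical distribution $P_n$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ is the operator norm.

*Model.* In the elliptical model an observation is
$$x=d\,\Sigma_0^{1/2}u,\qquad \Sigma_0=B_0B_0'+\sigma_0^2I_p. \tag{2.1}$$
Here $u$ is uniform on the unit sphere, $d\ge0$ is independent of $u$, $B_0$ is $p\times q$ of rank $q$, and $\sigma_0^2>0$. Let $Q_0$ be the orthogonal projection onto the *noise space* $\ker B_0'$.

ASSUMPTIONS.

(a) The weight function $w$ is continuous, non-negative and non-increasing on $[0,\infty)$.

(b) $\phi(s)=sw(s)$ has a finite supremum $K$.

(c) $\phi$ is non-decreasing, and strictly increasing where $\phi<K$.

(d) $K>p$.

(e) $P(H)<1-p/K$ for each hyperplane $H$ through the origin.

(f) In (2.1), $\phi$ is differentiable at $d^2$ with probability one, and $\kappa=E\{d^2\phi'(d^2)\}>0$.

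Conditions (a)–(e) follow from Bhandary's standing assumptions and are in force throughout. They imply $w>0$. Condition (f) is hypothesis (iv) of the original theorem and is not used for consistency.

The factor shared by $d$ and $\Sigma_0$ in (2.1) is fixed, as usual, by
$$E\phi(d^2)=p. \tag{2.2}$$
There is exactly one such choice. Indeed, $c\mapsto E\phi(cd^2)$ is continuous, starts at $0$, and increases strictly as long as it is below its supremum $K\Pr(d>0)$, which exceeds $p$ by (e). Condition (f) refers to this choice.

## 3. Literature review

We know of no other proof of the theorem than the original one. The closest work is the following.

(i) Bhandary (1991), following Maronna (1976), applies the theorems of Huber (1967). The four blocks of the Jacobian in $(\sigma^2,B)$ are computed with Kronecker products and then examined at $\Sigma=I_p$. That reduction is not available, since $\Sigma_0=I_p$ forces $B_0=0$. Our lower bound for $\sigma^2$ in Section 6 is the argument of Maronna and Bhandary.

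(ii) For unstructured matrices see Maronna (1976), Tyler (1982) and Dümbgen *et al.* (2015). The operator $J$ of Lemma 5.1 is known from that theory. Drašković *et al.* (2018) treat the principal subspace of the unstructured estimate, and Sun *et al.* (2016) give an algorithm for Tyler's estimate under the present structure.

(iii) Projection onto a tangent space is a classical idea for covariance structures (Shapiro (1986)). Vogel and Tyler (2014) show that constrained and plug-in M-estimates are asymptotically equivalent in elliptical graphical models. Lopuhaä (2024, Theorem 2) expresses the limit as a projection for linear structures, assuming consistency and continuously differentiable weights; the abstract Lopuhaä (2025) also reports differentiable structures. The form of our limit is the one these works suggest. What we add is its direct derivation from the identity (5.3).

(iv) The Gaussian stationary points are described by Tipping and Bishop (1999). The first half of Lemma 6.2 adapts the known fact that the spatial sign covariance matrix preserves the order of eigenvalues (see Dürre *et al.* (2016)). We have not seen the resulting uniqueness statement elsewhere.

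Section 4 restates the likelihood equations. Section 5 proves normality, using the consistency result of Section 6, which does not depend on Section 5. Section 7 adds that solutions exist.

## 4. Derivation of the estimate

For positive definite $\Sigma$ put
$$\psi(x,\Sigma)=w(x'\Sigma^{-1}x)\,xx',\qquad T_n(\Sigma)=P_n\psi(\cdot,\Sigma),\qquad T(\Sigma)=P\psi(\cdot,\Sigma).$$
Since $|x|^2\le\|\Sigma\|\,x'\Sigma^{-1}x$, we have $\|\psi(x,\Sigma)\|\le K\|\Sigma\|$. In the model (2.1), the identity $Euu'=I_p/p$ and (2.2) give $T(\Sigma_0)=\Sigma_0$.

With $\Sigma=BB'+\sigma^2I_p$ and the residual $N=T_n(\Sigma)-\Sigma$, Bhandary's likelihood equations are
$$\Sigma^{-1}N\Sigma^{-1}B=0,\qquad \operatorname{tr}(\Sigma^{-1}N\Sigma^{-1})=0. \tag{4.1}$$
(A factor 2 is absorbed into $w$, as in Bhandary's algorithm.)

Let $B$ have rank $q$ and let $Q$ be the orthogonal projection onto $\ker B'$. Since $\Sigma^{-1}B$ and $B$ have the same column space, the first equation says $N=QNQ$. Then $\Sigma^{-1}N\Sigma^{-1}=\sigma^{-4}N$, so the second says $\operatorname{tr}N=0$. This suggests the following definition.

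DEFINITION. Let $\Sigma$ be positive definite with smallest eigenvalue $\sigma^2$, and let $Q$ be an orthogonal projection of rank $p-q$. The pair $(\Sigma,Q)$ is a *solution for $P_n$* if
$$\Sigma Q=\sigma^2Q,\qquad N=QNQ,\qquad \operatorname{tr}N=0. \tag{4.2}$$
A *solution for $P$* is defined in the same way, with $T$ in place of $T_n$.

This covers every root of (4.1) with $B$ of rank $q$. It also covers every fixed point of Bhandary's algorithm, that is, every $\Sigma$ obtained from $T_n(\Sigma)$ by averaging its $p-q$ smallest eigenvalues.

The *estimate* is any measurable sequence $(\Sigma_n,Q_n)$ which, almost surely, is a solution for $P_n$ for all large $n$. We write $\Sigma_n=B_nB_n'+\sigma_n^2I_p$ with $B_n$ of order $p\times q$.

## 5. Asymptotic normality of the estimate

In this section we assume (2.1) and (f). Put $W_n=T_n(\Sigma_0)-\Sigma_0$ and $\beta=(p-\kappa)/\{p(p+2)\}$. Define two linear maps on symmetric matrices by
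$$JH=(1-2\beta)H-\beta\operatorname{tr}(\Sigma_0^{-1}H)\,\Sigma_0,\qquad \Pi H=H-Q_0HQ_0+\frac{\operatorname{tr}(Q_0H)}{p-q}\,Q_0 .$$
The map $J$ multiplies $\Sigma_0$ by $\kappa/p$, and it multiplies every $H$ with $\operatorname{tr}(\Sigma_0^{-1}H)=0$ by $(p^2+2\kappa)/\{p(p+2)\}$. So $J$ is invertible by (f). The map $\Pi$ deletes the traceless part of the noise block $Q_0HQ_0$. In particular $\Pi\Sigma_0=\Sigma_0$.

LEMMA 5.1. *With probability one, for every sequence of symmetric matrices $H_n\to0$,*
$$T_n(\Sigma_0+H_n)-(\Sigma_0+H_n)=W_n-JH_n+o(\|H_n\|). \tag{5.1}$$

PROOF. For $0<s\le t$, the monotonicity of $w$ and $\phi$ gives
$$0\le w(s)-w(t)\le\phi(s)\Big(\frac1s-\frac1t\Big)\le K\,\frac{t-s}{st}.$$
Hence, for all $x$,
$$\|\psi(x,\Sigma)-\psi(x,\Sigma_0)\|\le K\|\Sigma\|\,\|\Sigma_0\|\,\|\Sigma^{-1}-\Sigma_0^{-1}\|. \tag{5.2}$$
By (f), for almost every $x$ the function $\psi(x,\cdot)$ has at $\Sigma_0$ the derivative
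$$D_xH=-w'(d^2)\,(x'\Sigma_0^{-1}H\Sigma_0^{-1}x)\,xx',$$
read as $0$ if $x=0$. For large $k$ let
$$r_k(x)=\sup_{0<\|H\|<1/k}\frac{\|\psi(x,\Sigma_0+H)-\psi(x,\Sigma_0)-D_xH\|}{\|H\|}.$$
By (5.2), $D_x$ and $r_k$ are uniformly bounded. Also $r_k\downarrow0$ almost everywhere, so $Pr_k\to0$. The strong law of large numbers, applied to $D_x$ and to each $r_k$, now gives
$$T_n(\Sigma_0+H_n)-T_n(\Sigma_0)=(ED_x)H_n+o(\|H_n\|).$$

It remains to compute $ED_x$. From $s^2w'(s)=s\phi'(s)-\phi(s)$ we get $E\{-d^4w'(d^2)\}=p-\kappa$. For symmetric $M$, the fourth moments of $u$ are given by
$$E\{(u'Mu)uu'\}=\frac{2M+(\operatorname{tr}M)I_p}{p(p+2)}.$$
Taking $M=\Sigma_0^{-1/2}H\Sigma_0^{-1/2}$ gives $(ED_x)H=\beta\{2H+\operatorname{tr}(\Sigma_0^{-1}H)\Sigma_0\}=H-JH$. ∎

LEMMA 5.2. *Let $(\Sigma_n,Q_n)$ be solutions for $P_n$ that converge to $(\Sigma_0,Q_0)$. Put $N_n=T_n(\Sigma_n)-\Sigma_n$ and $\Delta_n=\Sigma_n-\Sigma_0$. Then*
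$$\Pi N_n=o(\|N_n\|),\qquad \Pi\Delta_n=\Delta_n+o(\|\Delta_n\|).$$

PROOF. Define $\Pi_n$ like $\Pi$, with $Q_n$ in place of $Q_0$. Then $\Pi_nN_n=0$ by (4.2), and $\Pi_n\to\Pi$. This is the first claim.

Next, $Q_n\Sigma_n=\sigma_n^2Q_n$ and $\Sigma_0Q_0=\sigma_0^2Q_0$ give the exact identity
$$Q_n\Delta_nQ_0=(\sigma_n^2-\sigma_0^2)\,Q_nQ_0. \tag{5.3}$$
The smallest eigenvalues satisfy $|\sigma_n^2-\sigma_0^2|\le\|\Delta_n\|$, so replacing $Q_n$ by $Q_0$ changes each side by $o(\|\Delta_n\|)$. Thus $Q_0\Delta_nQ_0$ is a multiple of $Q_0$ up to $o(\|\Delta_n\|)$. Its traceless part, which is $\Delta_n-\Pi\Delta_n$, is therefore $o(\|\Delta_n\|)$. ∎

THEOREM 5.1. *Assume the model* (2.1) *and conditions* (a)–(f).

(i) *The sequence $\sqrt n(\Sigma_n-\Sigma_0)$ converges in law to $J^{-1}\Pi Z$, where $Z$ is a centred normal matrix with the covariance of $\psi(x,\Sigma_0)$.*

(ii) *Suppose also that $B_0'B_0$ is diagonal with strictly decreasing entries. Choose $B_n$ so that $B_n'B_n$ is diagonal with non-increasing entries and $B_0'B_n$ has a non-negative diagonal. Put $\hat\theta_n=(\sigma_n^2,B_n)$ and $\theta_0=(\sigma_0^2,B_0)$. Then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to a centred, possibly singular, normal distribution.*

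PROOF. (i) By Theorem 6.1 below, $(\Sigma_n,Q_n)\to(\Sigma_0,Q_0)$ almost surely. Lemma 5.1 then gives
$$N_n=W_n-J\Delta_n+o(\|\Delta_n\|).$$
Apply $\Pi$ to both sides. The matrix $J\Delta_n$ is a combination of $\Delta_n$ and $\Sigma_0$, and $\Pi$ fixes $\Sigma_0$. Also $\|N_n\|=O(\|W_n\|+\|\Delta_n\|)$. So Lemma 5.2 yields
$$J\Delta_n=\Pi W_n+o(\|W_n\|+\|\Delta_n\|).$$
Since $J$ is invertible, this first gives $\|\Delta_n\|=O(\|W_n\|)$, and then
$$\Delta_n=J^{-1}\Pi W_n+o(\|W_n\|)\quad\text{a.s.}$$
Finally, $W_n$ is a mean of bounded, centred i.i.d. matrices, so $\sqrt n\,W_n\to Z$ in law by the central limit theorem.

(ii) The $q$ largest eigenvalues $\lambda_j$ of $\Sigma_0$ are simple. A simple eigenvalue and a suitably signed unit eigenvector $e_j$ are locally smooth functions of a symmetric matrix (Magnus (1985)). Hence the formulas
$$\sigma^2=\frac{\operatorname{tr}\Sigma-\lambda_1-\dots-\lambda_q}{p-q},\qquad B=\big[(\lambda_j-\sigma^2)^{1/2}e_j\big]_{j\le q}$$
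define a smooth map near $\Sigma_0$. It sends $\Sigma_0$ to $\theta_0$ and, for large $n$, $\Sigma_n$ to $\hat\theta_n$. The delta method finishes the proof. ∎

*Remark.* Part (ii) is Bhandary's Theorem 5.1. Its four hypotheses compare with ours as follows.

1. Boundedness of $s\phi(s)$ contradicts (c) and (d). Boundedness of $s\phi'(s)$ is presumably meant. This is automatic, because $w'\le0$ gives $0\le s\phi'(s)\le\phi(s)\le K$.
2. The radial distribution is that of the standing model of the paper, namely (2.1).
3. Uniqueness of $\theta_0$ cannot hold literally. The signs of the columns of $B_0$ are free, and $B=0$ with a suitable $\sigma^2$ is another root. We read it as uniqueness up to signs among matrices of rank $q$ with $B'B$ diagonal and ordered. This forces the entries of $B_0'B_0$ to be distinct, since tied columns could be rotated, and that consequence is all we assume. The condition $\sigma_0^2\ne1$ is not needed.
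4. The condition $E\{|x|^2\phi'(|x|^2)\}>0$ is used there for standardized $x$, and is our (f).

## 6. Consistency of the estimate

LEMMA 6.1. *Let $(\Sigma,Q)$ be a solution for $P_n$, let $\lambda=\|\Sigma\|$, and let $z$ be a unit vector in the range of $Q$. Then*
$$P_n\phi\big((z'x)^2/\sigma^2\big)\le p,\qquad P_n\phi\big(|x|^2/\lambda\big)\ge1 .$$

PROOF. By (4.2),
$$P_n\phi(x'\Sigma^{-1}x)=\operatorname{tr}\{\Sigma^{-1}T_n(\Sigma)\}=p+\sigma^{-2}\operatorname{tr}N=p.$$
Since $x'\Sigma^{-1}x\ge(z'x)^2/\sigma^2$, the first bound follows.

For the second, choose a unit vector $v\in\ker Q$ with $\Sigma v=\lambda v$. Then $Nv=0$ and $x'\Sigma^{-1}x\ge(v'x)^2/\lambda$. As $w$ is non-increasing and $\phi$ is non-decreasing,
$$1=P_n\big\{w(x'\Sigma^{-1}x)(v'x)^2/\lambda\big\}\le P_n\phi\big((v'x)^2/\lambda\big)\le P_n\phi\big(|x|^2/\lambda\big).\qquad∎$$

The next lemma serves only to remove the uniqueness hypothesis.

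LEMMA 6.2. *In the model* (2.1), *the only solution for $P$ is $(\Sigma_0,Q_0)$.*

PROOF. This pair is a solution because $T(\Sigma_0)=\Sigma_0$. Let $(\Sigma,Q)$ be any solution, and put
$$A=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2},\qquad G=\Sigma^{-1/2}T(\Sigma)\Sigma^{-1/2}=I_p+\sigma^{-2}N.$$
We first show that $A$ and $N$ have the same eigenspaces, with the eigenvalues in the same order.

The vector $\Sigma^{-1/2}x$ has the law of $A^{1/2}y$, where $y=du$ is spherical. Use an orthonormal basis in which $A=\operatorname{Diag}(a_1,\dots,a_p)$. By symmetry under sign changes, $G$ is diagonal, with entries $g_i=E\{a_iy_i^2w(s)\}$, where $s=\sum_ka_ky_k^2$. Exchanging $y_i$ and $y_j$ gives
$$g_i-g_j=E\big[y_i^2\{a_iw(s)-a_jw(s^*)\}\big],$$
where $s^*$ is $s$ with $a_i$ and $a_j$ exchanged. This vanishes if $a_i=a_j$. If $a_i>a_j$, then $a_is^*>a_js$ almost surely on $\{d>0\}$. On that event the monotonicity of $w$ and $\phi$ gives
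$$a_iw(s)\ge a_i\min(1,s^*/s)\,w(s^*)>a_jw(s^*).$$
So $g_i>g_j$, and the claim is proved.

Suppose that $N\neq0$. Having trace zero, $N$ has eigenvectors $v_-$ and $v_+$ with a negative and a positive eigenvalue. Both lie in the range of $Q$, and $N$ vanishes on $\ker Q$. Hence $A$ acts on $v_-$, $\ker Q$ and $v_+$ as scalars $a_-<a_0<a_+$. Each of these three subspaces is invariant under $\Sigma$, and $\Sigma_0=\Sigma^{1/2}A\Sigma^{1/2}$. Therefore $a_-\sigma^2$ is an eigenvalue of $\Sigma_0$. On the $(q+1)$-dimensional invariant space spanned by $\ker Q$ and $v_+$, the eigenvalues of $\Sigma_0$ are at least
$$a_0\sigma^2>a_-\sigma^2\ge\sigma_0^2.$$
This is impossible, since only $q$ eigenvalues of $\Sigma_0$ exceed $\sigma_0^2$.

So $N=0$, and hence $A=cI_p$ for some $c>0$. Then $E\phi(cd^2)=\operatorname{tr}G=p$, and the uniqueness in (2.2) gives $c=1$. Thus $\Sigma=\Sigma_0$, which forces $Q=Q_0$. ∎

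THEOREM 6.1. *Let $P$ be any distribution, and assume* (a)–(e). *With probability one, the eigenvalues of $\Sigma_n$ are eventually bounded away from $0$ and $\infty$, and every limit point of $(\Sigma_n,Q_n)$ is a solution for $P$. Hence $\Sigma_n\to\Sigma$ a.s. if all solutions for $P$ have the same matrix $\Sigma$. In the model* (2.1), *$(\Sigma_n,Q_n)\to(\Sigma_0,Q_0)$ a.s.*

PROOF. With probability one, $P_n\to P$ weakly (Varadarajan (1958)). On this event, Slutsky's lemma gives
$$P_nf(\cdot,t_n)\to Pf(\cdot,t) \tag{6.1}$$
whenever $t_n\to t$ and $f$ is bounded and jointly continuous. The same holds along subsequences.

If $\|\Sigma_n\|\to\infty$ along a subsequence, then (6.1) and the second bound of Lemma 6.1 give $0=\phi(0)\ge1$, which is false.

If $\sigma_n^2\to0$ along a subsequence, we may assume that unit vectors $z_n$ in the range of $Q_n$ converge to some $z$. The first bound of Lemma 6.1 and (6.1) give $P\phi(m(z'x)^2)\le p$ for every $m>0$. Letting $m\to\infty$ gives $K\,P(z'x\ne0)\le p$, contrary to (e).

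So the pairs $(\Sigma_n,Q_n)$ eventually lie in a compact set on which $\psi$ is bounded and continuous. By (6.1), the equations (4.2) pass to the limit along every convergent subsequence. The last statement follows from Lemma 6.2. ∎

*Remark.* Outside the elliptical model, uniqueness is implicit in the original theorem, where it defines the limit. If each $\Sigma_n$ is a fixed point of the algorithm, then every limit point is a fixed point of its population version, since the ordering of eigenvalues passes to the limit. Uniqueness is then needed only among these fixed points.

## 7. Existence of the estimate

The original theorems take the existence of the estimate for granted. It follows quickly from Lemma 5.1. We make no claim about the convergence of the iteration.

THEOREM 7.1. *Assume* (2.1) *and* (a)–(f). *With probability one, for all large $n$, the equations* (4.1) *have a root with $B$ of rank $q$.*

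PROOF. Let $\rho(s)=\int_0^sw$ and $L_n(\Sigma)=\log\det\Sigma+P_n\rho(x'\Sigma^{-1}x)$. The gradient of $L_n$ is $-\Sigma^{-1}N\Sigma^{-1}$, so (4.1) describes the stationary points of $L_n(BB'+\sigma^2I_p)$.

Put $\delta_n=\|W_n\|^{1/2}+1/n$. Almost surely $\delta_n\to0$ and $\|W_n\|=o(\delta_n)$. Since (5.1) holds for every null sequence, integrating the gradient along radii gives, uniformly for $\|H\|=\delta_n$,
$$L_n(\Sigma_0+H)-L_n(\Sigma_0)=\tfrac12\langle H,JH\rangle+o(\delta_n^2),$$
where $\langle H,M\rangle=\operatorname{tr}(\Sigma_0^{-1}H\Sigma_0^{-1}M)$. The map $J$ is self-adjoint for this inner product and has positive eigenvalues. So the difference is positive for large $n$.

Consequently the minimum of $L_n$ over the compact set of $(\sigma^2,B)$ with $\|BB'+\sigma^2I_p-\Sigma_0\|\le\delta_n$ is attained at an interior point. This point is a root of (4.1). For large $n$ it has $\sigma^2>0$ and $B$ of rank $q$, because $\delta_n\to0$. ∎

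## References

Bhandary, M. (1991). Robust M-estimation of a dispersion matrix with a structure, *Ann. Inst. Statist. Math.*, **43**, 689–705.

Drašković, G., Breloy, A. and Pascal, F. (2018). On the asymptotics of Maronna's robust PCA, arXiv:1811.02069.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter, *Statist. Surv.*, **9**, 32–105.

Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions, *Statist. Probab. Lett.*, **111**, 80–85.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions, *Proc. Fifth Berkeley Symp. on Math. Statist. Prob.*, Vol. 1, 221–233, Univ. of California Press, Berkeley.

Lopuhaä, H. P. (2024). Asymptotics of estimators for structured covariance matrices, arXiv:2407.01974, version of July 2024.

Lopuhaä, H. P. (2025). Asymptotics of estimators for structured covariance matrices, abstract, International Conference on Robust Statistics.

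Magnus, J. R. (1985). On differentiating eigenvalues and eigenvectors, *Econometric Theory*, **1**, 179–191.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter, *Ann. Statist.*, **4**, 51–67.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models, *J. Amer. Statist. Assoc.*, **81**, 142–149.

Sun, Y., Babu, P. and Palomar, D. P. (2016). Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions, *IEEE Trans. Signal Process.*, **64**, 3576–3590.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis, *J. Roy. Statist. Soc. Ser. B*, **61**, 611–622.

Tyler, D. E. (1982). Radial estimates and the test for sphericity, *Biometrika*, **69**, 429–436.

Varadarajan, V. S. (1958). On the convergence of sample probability distributions, *Sankhyā*, **19**, 23–26.

Vogel, D. and Tyler, D. E. (2014). Robust estimators for nondecomposable elliptical graphical models, *Biometrika*, **101**, 865–882.
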